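# COMPONENT-WISE SHRINKAGE WITHOUT NORMALITY: THE OPTIMAL EXCESS RISK AND THE SAMPLE SIZE IT REQUIRES

Claude

*Autonomous unpublished manuscript*

We study how closely the best component-wise estimator of a high-dimensional mean can be imitated when the components are independent and their distributions are unknown, unequal and not normal. Assuming bounded densities and exponential tails, we show that the optimal rate of the normal theory is attained once the sample size slightly exceeds the logarithm of the dimension. We also find the exact order of the sample size needed.

Let $\mathbf x=(x_1,\dots,x_n)$, $n\ge3$, have independent components with means $\mu_i$. The population belongs to the class $\mathfrak P(b)$ if each $x_i$ has a density bounded by $b$ and $\mathbf E\exp(|x_i-\mu_i|/b)\le2$. Only $b$ is known. Given a sample $x_{ij}$, $j=1,\dots,N$, put $u_i=\sqrt N\bar x_i$ and $v_i=\sqrt N\mu_i$. For an estimator $\widehat{\mathbf v}$, define
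$$R=\frac1n\sum_i\mathbf E(\widehat v_i-v_i)^2,\qquad R_{\rm opt}=\inf_\varphi\frac1n\sum_i\mathbf E(\varphi(u_i)-v_i)^2,\qquad \Delta=R-R_{\rm opt}.$$
The infimum is over all measurable functions, and both risks refer to the true population. Let $K(l)$ be the least number of closed intervals of length $l$ that cover $v_1,\dots,v_n$, and put $K=K(\sqrt{\ln n})$.

For $\mathbf x\sim\mathbf N(\mu,I)$, Theorem 6.1 of Serdobolskii [1] asserts that a kernel estimator has $\sqrt R\le\sqrt{R_{\rm opt}}+Cn^{-1/8}$ in our scale. An extension to non-normal populations is conjectured there. The assertion needs a restriction on the spread of the means (Remark 2), which $K$ supplies below. We prove the following.

* If $N\ge C\ln n(\ln\ln n)^2$, one estimator has $\Delta\le CK(\ln n)^2/n$ throughout $\mathfrak P(b)$ (Theorem 2). For $K\le\sqrt n$, this order cannot be improved even for $\mathbf N(\mu,I)$ (Remark 3).
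* For every $N$ and every $\delta>0$, one estimator has $\Delta\le C(Kn^{\delta-1}+e^{-cN})$ throughout $\mathfrak P(b)$, with constants depending on $b$ and $\delta$ (Theorem 1).
* If $N\le c\ln n(\ln\ln n)^2$, and $n$ and $b$ exceed absolute constants, every estimator has $\Delta\ge e^{c\sqrt{\ln n}}/n$ for some population in $\mathfrak P(b)$ with $K=1$ (Theorem 3).

The normal case has been studied extensively. Kernel methods were developed by Zhang [2] and by Brown and Greenshtein [3]. Jiang and Zhang [4] obtained a remainder $(\ln n)^5/n$ for light-tailed means by nonparametric maximum likelihood. For independent identically distributed means, the lower bounds of Polyanskiy and Wu [5] are now matched: the rate is $(\ln n/\ln\ln n)^2/n$ for bounded means (Chen and Wu [6]) and $(\ln n)^2/n$ for sub-Gaussian means (Liu [7]). We do not improve these normal rates.

The closest work without normality is that of Chen, Deb and Ignatiadis [8]. For bounded random means and sub-Gaussian errors, they bound the squared excess root risk of nonparametric maximum likelihood by $C(\ln n)^5(1/n+1/N)$. They also show that this estimator cannot avoid the term $1/N$. Their setting differs from ours: the benchmark in that bound is a normal oracle that knows the variances, and they allow discrete data and unequal sample sizes. Their bound is of order $1/n$, up to logarithms, only when $N$ is about $n$. Remark 4 shows that the term $1/N$ is unavoidable for every method that uses only the sample means.

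Using replicates in place of a noise model goes back to Johns and Krutchkoff. The method of Ignatiadis, Saha, Sun and Muralidharan [9] holds out one replicate and imitates an oracle built from $N-1$ observations. For binomial data, Chen and Lei [10] use an approximately unbiased risk estimate, and Li and Yang [11] show that the Bayes rule is identified up to an exponentially small regret. Our main device replaces a missing replicate by finite differences, with an exponentially small error and no model for the population.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $b$. The imaginary unit is $\mathrm i$.

## The Best Estimation Function and the Limits of Its Imitation

Let $p_i$ be the density of $u_i$. Denote
$$f(t)=\sum_ip_i(t),\qquad h(t)=\sum_i(v_i-t)p_i(t).$$

**Remark 1.** Pointwise minimization shows that $R_{\rm opt}$ is attained at $\varphi(t)=t+h(t)/f(t)$. If the laws of the components are drawn independently from one prior, then $\mathbf ER_{\rm opt}$ is at most the Bayes risk of the rule $\mathbf E(v_1\mid u_1)$, since this rule is one of the competitors.

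**Remark 2.** The bound of [1, Theorem 6.1] cannot hold for all $\mu$. Take a normal population and let $v_i$ equal $iB$ or $iB+1$, independently and with equal probabilities. The average risk of any estimator is at least the Bayes risk of a fixed two-point problem, which is a positive absolute constant. But $R_{\rm opt}\to0$ as $B\to\infty$, as the rule that rounds to the nearest $v_i$ shows.

**Remark 3.** *For large $n$ and integers $1\le k\le\sqrt n$, every estimator has $\Delta\ge ck(\ln n)^2/n$ for some population $\mathbf N(\mu,I)$ with $K\le k$.*

We use [5, Theorem 1]. For each $s>0$ and large $n$, it states that every estimator has total risk at least $c(s)(\ln n)^2$ above the total Bayes risk, for means drawn independently from some prior with $\mathbf P(|v|>t)\le2e^{-t^2/2s}$.

Take $s=1/40$. Then $\max_i|v_i|\le\frac12\sqrt{\ln n}$ except with probability $2n^{-4}$. On this cube we may assume that the estimator takes values in the cube, so the exceptional event adds $o(1)$ to its total risk. Remark 1 gives the claim for $k=1$.

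In general, split the components into $k$ groups of size at least $\lfloor\sqrt n\rfloor$. By the minimax theorem, each group has a prior on its cube under which every estimator has average total excess risk at least $c(\ln n)^2$. Shift the $l$th group by $lB$ and take the product prior. The Bayes risks add. As $B\to\infty$, $nR_{\rm opt}$ is at most the sum of the optimal total risks of the groups plus $o(1)$. The claim follows.

**Remark 4.** *The sample means alone do not suffice, even if all variances equal 1.*

Let $Z,X$ be standard normal. Let $w,w_1,\dots,w_N$ be identically distributed and bounded, with mean 0, variance 1 and nonzero third moment. All these variables are independent. Put $X'=(Z+N^{-1/2}\sum_jw_j)/\sqrt2$.

In one model, the $v_i$ are independent copies of $X$ and the errors are distributed as $(Z+w)/\sqrt2$. In another, the $v_i$ are independent copies of $X'$ and the errors are standard normal. In both, $u_i$ is distributed as $u=X+X'$. The two Bayes rules differ by $\mathbf E(X'-X\mid u)$.

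Since $|\mathbf E(X'-X)u^2|=|\mathbf EX'^3|=c/\sqrt N$, the Cauchy–Schwarz inequality shows that this difference has mean square at least $c/N$. By Remark 1, every estimator depending only on $u_1,\dots,u_n$ has $\mathbf E\Delta\ge c/N$ in one of the models. In both models, $\mathbf EK\le C$.

## Estimators of the Best Estimation Function from Finite Differences

When only one component is involved, we omit its index. Put $\xi=x-\mu$ and $\Lambda(s)=\ln\mathbf Ee^{s\xi}$. Following Cramér's method of tilting, let $P_s$ have density $e^{sx-\Lambda(s)}$ with respect to the law of $\xi$, and let $\widehat P_s$ be its characteristic function.

**LEMMA 1.** *There are constants $0<c_0\le1\le C_0$ such that, for $|s|\le1/4b$,*
$$c_0\le\Lambda''(s)\le C_0,\qquad|\widehat P_s(\eta)|\le e^{-c_0\min(\eta^2,1)},\qquad\int|\widehat P_s|^2\le C.$$
*For $r\ge C$, the $r$-fold convolution of $P_s$ has a continuous density. This density is at most $C/\sqrt r$ everywhere and at least $c/\sqrt r$ at its mean.*

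*Proof.* Since $\Lambda\ge0$, the Lebesgue density of $P_s$ has squared $L^2$ norm at most $b\,\mathbf Ee^{2s\xi}\le2b$, and $\int e^{|x|/2b}dP_s\le2$. This bounds $\Lambda''$, the third moments and $\int|\widehat P_s|^2$. It also gives $P_s(A)\le\sqrt{2b\operatorname{mes}A}$.

Choose $B\le C$ with $P_s([-B,B])\ge3/4$, and write $|\widehat P_s(\eta)|=\int\cos(\eta x-\alpha)\,dP_s$. For $\delta\le1$, the points of $[-B,B]$ where $\eta x-\alpha$ is within $\delta$ of $2\pi\mathbb Z$ have measure at most $C\delta/\min(|\eta|,1)$. For $\delta=c\min(|\eta|,1)$, their probability is at most $1/4$. Hence
$$1-|\widehat P_s(\eta)|\ge\tfrac12(1-\cos\delta)\ge c\min(\eta^2,1).$$
Letting $\eta\to0$ gives the lower bound for the variance $\Lambda''$.

Apply Fourier inversion to the centred sum divided by $\sqrt r$. Its characteristic function is at most $e^{-c_0\omega^2}$ in modulus for $|\omega|\le\sqrt r$. The remaining frequencies contribute at most $C\sqrt re^{-c_0(r-2)}$. On bounded intervals, its difference from $e^{-\Lambda''(s)\omega^2/2}$ tends to zero uniformly over $s$ and the population, because the third moments are bounded. Both density bounds follow. □

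Fix an integer $m\ge3$ and a sufficiently small constant $c_1$. Denote
$$T=64C_0\sqrt m,\quad a=\frac{2T}{c_0},\quad\Omega=\min\Big(\ln20m,\frac{c_1\sqrt N}{a}\Big),\quad\gamma=20me^{-\Omega},\quad V=e^{4\gamma}m^{3/2}\Omega^3.$$
We assume $N\ge C_1m$, with $C_1$ so large that $\Omega\ge4$. Then $1\le\gamma\le20e^{-4}m$. By the choice of $c_1$, the ratios $a^2/N$ and $m/N$ are as small as we please.

Divide the line into cells of length $\sqrt m$. For a cell $I$ with centre $t_0$, put $W=[t_0-\sqrt m,t_0+\sqrt m]$. Call component $i$ *near* if $|v_i-t_0|\le T$, and *far* otherwise. Put $\varepsilon_i=e^{-m}$ for near components and $\varepsilon_i=e^{-m-|v_i-t_0|}$ for far ones. The sums $\beta=\beta_I=\sum_i\varepsilon_i$ satisfy
$$\sum_I\beta_I\le Cne^{-m}.\tag1$$
At most $CK(\sqrt m)$ cells have a near component.

For the observations $x_1,\dots,x_N$ of a single component, denote
$$z_j=\frac{x_j}{\sqrt N}-\frac{t_0}N,\qquad Z_l=t_0+z_{l+1}+\dots+z_N,$$
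so that $Z_0=u$. Put $p^*(t)=p(t)$ if the component is near, and $p^*(t)=e^{-5m}\varepsilon^2$ if it is far.

**LEMMA 2.** *For each $t\in W$ there is $\theta=\theta(t)$ with $|\theta|\le a$ and $\theta(v-t)\le0$ such that, for $0\le l\le m+1$, the density of $Z_l$ at every $y$ is at most*
$$C2^lp^*(t)e^{-\theta(y-t)}.\tag2$$
*For a near component, $|\theta|\ge|v-t|/C_0$.*

*Proof.* Let $M(\theta)=\mathbf Ee^{\theta z_1}$ and $\bar p=\mathbf Ee^{\theta(u-t)}=M(\theta)^Ne^{-\theta(t-t_0)}$. Tilting and Lemma 1 bound the density by $C\bar pM(\theta)^{-l}e^{-\theta(y-t)}$.

For a near component, solve $\sqrt N\Lambda'(\theta/\sqrt N)=t-v$. The solution satisfies $|v-t|/C_0\le|\theta|\le|v-t|/c_0\le a$. The tilted law of $u$ has mean $t$, so Lemma 1 gives $\bar p\le Cp(t)$. Moreover,
$$|\ln M(\theta')|\le(2aT+2C_0a^2)/N\le\ln2\qquad\text{for }|\theta'|\le2a.\tag3$$
This proves (2) for near components.

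For a far component, $|v-t|\ge|v-t_0|/2>T/2$. Take $\theta=-\operatorname{sgn}(v-t)\,T/2C_0$. Then
$$\bar p\le e^{\theta(v-t)+C_0\theta^2/2}\le e^{-8\sqrt m|v-t_0|}\le e^{-10m}\varepsilon^4.$$
Also $M(\theta)\ge\bar p^{1/N}/2$ and $l\le N/2$. Hence $\bar pM(\theta)^{-l}\le2^l\bar p^{1/2}$. □

In particular, all $p_i$ are bounded by $C$, and
$$(T+|v_i-t|)^2p_i(t)\le C\varepsilon_i\qquad\text{for far }i\text{ and }t\in W.\tag4$$

We need a frequency cut-off that is very flat near zero and remains controlled in a complex strip. Let $k_\gamma(y)$ be the probability density proportional to $e^{-\gamma\cosh y}$, and put
$$H(\zeta)=\int_{-\Omega}^{\Omega}k_\gamma(\zeta/a-y)\,dy.$$

**LEMMA 3.** *The function $H$ is entire and even. On the real axis $0\le H\le1$, and $1-H(\omega)\le8e^{-m}$ for $|\omega|\le a$. In the strip $|\operatorname{Im}\zeta|\le a$ we have $|H|\le8e^{2\gamma}$, and*
$$|H(\zeta)|^2\le64e^{4\gamma-10m-y}\qquad\text{if }y=|\operatorname{Re}\zeta|/a-2\Omega\ge0.$$

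*Proof.* The normalizing integral of $k_\gamma$ exceeds $e^{-2\gamma}$, and $\cos1>1/2$. Thus, for $|s|\le1$ and $r\ge0$,
$$\int_{|y|\ge r}|k_\gamma(y+\mathrm is)|\,dy\le2e^{2\gamma}\int_r^\infty e^{-\gamma e^y/4}dy\le8e^{2\gamma-\gamma e^r/4}.$$
Take $r=\Omega-1$, $r=0$ and $r=\Omega+y$ in turn, and use $\gamma e^\Omega=20m$ and $\gamma\le20e^{-4}m$. □

We now define the basic statistics. Denote $\chi(\omega)=\mathbf Ee^{\mathrm i\omega z_1}$ and
$$A(\omega)=-\frac N2(z_1-z_2)\big(e^{\mathrm i\omega z_1}-e^{\mathrm i\omega z_2}\big).$$
Then $\mathbf EA=(v-t_0)\chi+\mathrm iN\chi'$, and therefore
$$\chi^{N-1}\mathbf EA=\mathbf E(v-u)e^{\mathrm i\omega(u-t_0)}.\tag5$$
This is the Fourier transform of $(v-t)p(t)$, centred at $t_0$. Estimating the left side directly would take $N+1$ observations. We replace the missing one by means of the telescoping identity
$$\sum_{k=0}^{m-1}(\chi-1)^k\chi^{N-2-k}=\chi^{N-1}-(\chi-1)^m\chi^{N-1-m}.\tag6$$
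Put $L_k(\omega)=A(\omega)\prod_{j=3}^{k+2}(e^{\mathrm i\omega z_j}-1)$. For $t\in W$, define the real statistics
$$F(t)=\frac1{2\pi}\int H(\omega)e^{\mathrm i\omega(u-t)}d\omega,\qquad G(t)=\sum_{k=0}^{m-1}\Psi_k(Z_{k+2}-t),$$
where $\Psi_k(y)=\frac1{2\pi}\int H(\omega)L_k(\omega)e^{\mathrm i\omega y}d\omega$. Note that $\Psi_k$ and $Z_{k+2}$ are independent.

The vector $Y_i=(TF_i,G_i)$ estimates $g_i(t)=(Tp_i(t),(v_i-t)p_i(t))$. Put $g=\sum_ig_i=(Tf,h)$.

**LEMMA 4.** *Let $t\in W$. For a near component, $\mathbf E|Y(t)|^2\le CVp(t)$. For a far component, $\mathbf E|Y(t)|^2\le C\varepsilon^2$. If the component is near and $\psi$ is a Lipschitz function vanishing outside $W$, then*
$$\mathbf E\Big|\int\psi Y\,dt\Big|^2\le Ce^{4\gamma}\int(\psi'^2+m\psi^2)\,p\,dt.\tag7$$

*Proof.* Let the component be near, and let $\zeta=\omega-\mathrm i\theta'/2$ with $|\theta'|\le2a$. We have
$$|e^{\mathrm i\zeta z}-e^{\mathrm i\zeta z'}|\le|\zeta|\,|z-z'|\max(e^{\theta'z/2},e^{\theta'z'/2}).$$
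The exponential moment condition and (3) give
$$\mathbf E|A(\zeta)|^2\le C|\zeta|^2,\qquad\mathbf E|e^{\mathrm i\zeta z_1}-1|^2\le\min(C|\zeta|^2/N,\,6).\tag8$$
For $|\omega|\le2a\Omega$, the last quantity is at most $1/8$, since $a\Omega\le c_1\sqrt N$. For larger $|\omega|$, we use the bound 6, Lemma 3 and $48^m\le e^{10m}$. In both cases, for $k<m$,
$$2^k|H(\zeta)|^2\mathbf E|L_k(\zeta)|^2\le Ce^{4\gamma}4^{-k}|\zeta|^2e^{-(|\omega|/a-2\Omega)_+}.\tag9$$

Take $\theta'=\theta(t)$. By (2), a shift of the contour and Plancherel's identity,
$$\begin{aligned}\mathbf E\Psi_k(Z_{k+2}-t)^2&\le C2^kp^*(t)\,\mathbf E\int\Psi_k(y)^2e^{-\theta y}dy\\&\le C2^kp^*(t)\int|H(\zeta)|^2\mathbf E|L_k(\zeta)|^2d\omega.\end{aligned}\tag{10}$$
By (9), this is at most $C4^{-k}Vp(t)$. Minkowski's inequality now bounds $G$. The same calculation with $L_k$ replaced by $T$ and $Z_{k+2}$ by $u$ bounds $TF$.

For a far component, $\theta(v-t_0)\le0$. Hence the first bound in (8) and the bound 6 still hold at $\theta'=\theta$. Now (10) gives $\mathbf E|Y|^2\le C12^mVe^{-5m}\varepsilon^2\le C\varepsilon^2$, because $12^me^{4\gamma}\le e^{4m}$.

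To prove (7), divide $W$ by equally spaced nodes $t_l$, with step between $1/2a$ and $1/a$. Write $\psi=\sum_l\psi_l$ using the corresponding triangular partition of unity. By the Cauchy–Schwarz inequality,
$$(\Psi_k*\psi)(y)^2\le C\sum_l(\Psi_k*\psi_l)(y)^2\big(e^{a(y-t_l)}+e^{-a(y-t_l)}\big).$$
Put $y=Z_{k+2}$. In the $l$th term, use (2) at $t_l$ and repeat (10) with $\theta'=\theta(t_l)\pm a$. The integrand acquires the factor $|\widehat\psi_l(\zeta)|^2$, where $\widehat\psi_l(\zeta)=\int\psi_l(t)e^{-\mathrm i\zeta(t-t_l)}dt$.

Since $|\theta'(t-t_l)|\le2$ on the support of $\psi_l$, we have $\int|\zeta\widehat\psi_l|^2d\omega\le C\int\psi_l'^2$. Thus (9) yields
$$\mathbf E(\Psi_k*\psi)(Z_{k+2})^2\le Ce^{4\gamma}4^{-k}\sum_lp(t_l)\int\psi_l'^2.$$
By (2), $p(t_l)\le Cp(t)$ on that support. Also $\sum_l\psi_l'^2\le C(\psi'^2+m\psi^2)$. Minkowski's inequality proves (7) for $G$. For $TF$, the same argument has $T^2\psi_l^2$ in place of $\psi_l'^2$. □

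**LEMMA 5.** *For $t\in W$ we have $|\mathbf EY(t)-g_i(t)|\le CT\varepsilon$, where $i$ is the index of the component. On $W$, the vector $g_i$ is also within $CT\varepsilon$ of a pair of polynomials of degree less than $D=\lceil e^2a\sqrt m\rceil+1$.*

*Proof.* For a far component, use (4), Lemma 4 and zero polynomials.

Let the component be near. By Lemma 1, $|\chi(\omega)|\le e^{-c_0\min(\omega^2/N,1)}$ and $\int|\chi|^2\le C\sqrt N$. Also $|\mathbf EA|\le C\min(|\omega|,\sqrt N)$. Hence
$$\int(1+|\mathbf EA|)\,|\chi|^{N/4}d\omega\le C.$$
By (5), (6), Fourier inversion and $N-1-m\ge N/2$, it suffices to show that
$$\big(1-H+|\chi-1|^m\big)|\chi|^{N/4}\le Ce^{-m}\quad\text{on the real axis}.$$

For the term $1-H$, use Lemma 3 when $|\omega|\le a$, and $|\chi|^{N/4}\le e^{-c_0a^2/4}\le e^{-m}$ otherwise.

For the other term, $|\chi-1|\le|\omega|\,\mathbf E|z_1|\le C|\omega|/\sqrt N$. This is at most $1/e$ for $|\omega|\le c\sqrt N$. For larger $|\omega|$, the term is at most $2^me^{-c'N}\le e^{-m}$, since $m/N$ is small.

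For the last assertion, restrict the inversion integral for $p$ to $|\omega|\le a$. Then replace $e^{-\mathrm i\omega(t-t_0)}$ by its Taylor polynomial of degree $D-2$. Each step costs at most $Ce^{-m}$, because $(a\sqrt m)^{D-1}/(D-1)!\le e^{-m}$. Multiply the resulting polynomial by $T$ and by $v-t$. □

We next pass from estimators of $g$ to estimators of $\mathbf v$. For $y=(y_1,y_2)$, let $\Theta(y)$ be $Ty_2/y_1$ truncated to $[-2T,2T]$ if $y_1>0$, and zero otherwise. Then
$$|\Theta(y')-\Theta(y)|\le8T|y'-y|/y_1\qquad(y_1>0).\tag{11}$$
This is trivial if $|y'-y|>y_1/2$. Otherwise it follows by differentiating along the segment.

Let $\widetilde g$ and $\widetilde g^{\,1},\dots,\widetilde g^{\,n}$ be random functions, with $\widetilde g^{\,i}$ independent of the observations of component $i$. For $\rho\ge0$, put $q=f+\rho$ and
$$\widehat v_i=u_i+\Theta\big(\widetilde g^{\,i}(u_i)+(T\rho,0)\big).\tag{12}$$

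**LEMMA 6.** *The estimator (12) has $n\Delta=\int\mathcal E(t)\,dt$, where on each cell*
$$\mathcal E\le C\beta+CT^2\sum_{\rm near}p_i,\tag{13}$$
*and, wherever $q>0$,*
$$\mathcal E\le C\Big[\beta+\frac{\rho^2}{q^2}\sum_{\rm near}(v_i-t)^2p_i+\frac{\mathbf E|\widetilde g-g|^2}q+T\Big(\frac1q\sum_i\mathbf E|\widetilde g^{\,i}-\widetilde g|^2\Big)^{1/2}\Big].\tag{14}$$

*Proof.* Fix $t$ with $f(t)>0$; elsewhere put $\mathcal E=0$. Let $w_i=v_i-t$. Let $r_i,r,r_0$ be the values of $\Theta(\,\cdot+(T\rho,0))$ at $\widetilde g^{\,i}(t),\widetilde g(t),g(t)$. By independence and Remark 1, we may take
$$\mathcal E=\sum_ip_i\big[\mathbf E(r_i-w_i)^2-(h/f-w_i)^2\big].$$
Together with (4), this gives (13). Since $\sum_ip_i(h/f-w_i)=0$, we also have
$$\mathcal E=f\,\mathbf E(r-h/f)^2+\sum_ip_i\,\mathbf E(r_i-r)(r_i+r-2w_i).\tag{15}$$

By (11), $f(r-r_0)^2\le C|\widetilde g-g|^2/q$. The number $r_0$ is the truncation of $h/q$. Comparing it with the truncation of $h/f$ and using Jensen's inequality, we get
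$$f(r_0-h/f)^2\le2\frac{\rho^2}{q^2}\sum_iw_i^2p_i+2\sum_ip_i(|w_i|-2T)_+^2.$$
Only far components enter the last sum. By (4), far components contribute at most $C\beta$ both here and in the sum in (15).

The near components contribute at most $CT\sum_ip_i\mathbf E|r_i-r|$ to the sum in (15). On the event $|\widetilde g-g|\le Tq/2$, (11) gives $|r_i-r|\le C|\widetilde g^{\,i}-\widetilde g|/q$. The Cauchy–Schwarz inequality and $\sum_ip_i^2\le Cq$ then give the last term of (14). The complementary event has probability at most $4\mathbf E|\widetilde g-g|^2/(Tq)^2$, so it contributes at most $C\mathbf E|\widetilde g-g|^2/q$. □

**THEOREM 1.** *Let $m\ge3$ and $N\ge C_1m$. In (12), take $\rho=0$ and, on each cell, $\widetilde g^{\,i}=\sum_{j\ne i}Y_j$. Then, for every population in $\mathfrak P(b)$,*
$$\Delta\le C\frac{K(\sqrt m)}n\,m^2(\ln m)^3\exp\big(80me^{-c\sqrt{N/m}}\big)+Cm^{3/2}e^{-m}.\tag{16}$$
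*Consequently, for every $\delta>0$ and $N\ge1$ there is an estimator with $\Delta\le C(Kn^{\delta-1}+e^{-cN})$ throughout $\mathfrak P(b)$, where $c$ and $C$ depend only on $b$ and $\delta$.*

*Proof.* Put $\widetilde g=\sum_jY_j$. Lemmas 4 and 5 give
$$\mathbf E|\widetilde g-g|^2\le CV(f+\beta)+CT^2\beta^2,\qquad\sum_i\mathbf E|\widetilde g^{\,i}-\widetilde g|^2\le CV(f+\beta).$$
Use (14) where $f>\beta$ and (13) elsewhere. Since $T\le C\sqrt V$, we obtain $\mathcal E\le C(V+m\beta)$. On cells with no near component, $\mathcal E\le C\beta$. Integrate, and use (1) and $\gamma\le1+20me^{-c\sqrt{N/m}}$. This proves (16).

For the consequence, take $m=\min(\lceil2\ln n\rceil,\lfloor N/B\rfloor)$ with a large $B=B(b,\delta)$. The exponential factor in (16) is then at most $Cn^{\delta/2}$, and $K(\sqrt m)\le CK\sqrt{\ln n}$. The last term is at most $C(n^{-1}+e^{-cN})$. If $N<3B$, the estimator $\widehat v_i=u_i$ suffices. □

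## Estimators with the Unimprovable Order of Excess Risk

In this section $m=\lceil2\ln n\rceil$ and $N\ge C_2\ln n(\ln\ln n)^2$. The constant $C_2$ is so large that $\Omega=\ln20m$ and $\gamma=1$. We take $\rho=m$, so that $q=f+m$. Note that now $\beta\le1/n$.

To remove the factor $(\ln m)^3$ from (16), we project the statistics $Y_i$ onto polynomials. The fit weighted by an independent pilot estimate, and the type of derivative bound in Lemma 8, are adapted from Liu's treatment of normal mixtures [7].

Fix a cell. For a set $S$ of components, denote
$$q_S(t)=m+\sum_{j\in S}ae^{-2a|t-u_j|},\qquad Y_S=\sum_{j\in S}Y_j,\qquad g_S=\sum_{j\in S}g_j,$$
$$\sigma(t)=1-\frac{(t-t_0)^2}m,\qquad\|P\|_S^2=\int_W|P|^2\frac{\sigma^2}{q_S}\,dt.$$
Let $\Pi_S$ be the orthogonal projection, in this norm, onto polynomials of degree less than $D$. It acts on each coordinate separately. Recall that $D\le Cm$.

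Assign the components to sets $S_1,S_2$ by independent fair coins. On the cell, put
$$\widetilde g=\Pi_{S_1}Y_{S_2}+\Pi_{S_2}Y_{S_1}.\tag{17}$$
Define $\widetilde g^{\,i}$ by the same formula with $i$ deleted from its set.

**LEMMA 7.** *For $S=S_1$ or $S_2$, the variable $\kappa=\sup_W\max(q_S/q,\,q/q_S)$ satisfies $\mathbf E\kappa^2\le C$.*

*Proof.* Let $\bar q=\mathbf Eq_S$. By (2), $\bar q\le Cq$ on $W$. For near $j$, (2) also gives $p_j(y)\ge cp_j(t)$ when $t,y\in W$ and $|y-t|\le1/a$. With (4), this shows that $\bar q\ge cq$.

At a fixed $t$, $q_S-m$ is a sum of independent variables with values in $[0,a]$. Bernstein's inequality gives
$$\mathbf P(|q_S-\bar q|\ge y\bar q)\le2e^{-y\bar q/5a},\qquad y\ge1/2.$$
Also $\bar q/q_S\le\bar q/m$ and $\bar q/a\ge c\sqrt m$. Therefore $X=\max(q_S/\bar q,\bar q/q_S)$ satisfies $\mathbf E\,X^2\operatorname{ind}(X>2)\le Ce^{-c\sqrt m}$.

The function $\ln X$ is $4a$-Lipschitz. So the supremum of $X$ over $W$ is at most a constant times its maximum over a grid of $Cm$ points. Summing over the grid completes the proof. □

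**LEMMA 8.** *Let $P_1,\dots,P_D$ be an orthonormal basis of the range of $\Pi_S$, and put $\psi_k=P_k\sigma^2/q_S$ on $W$. Then*
$$\sum_k\int_W(\psi_k'^2+m\psi_k^2)\,q_S\,dt\le Cm^2.$$

*Proof.* The operator $\mathcal LP=-\sigma^{-2}(\sigma^3P')'$ preserves polynomials of degree less than $D$. In the monomial basis it is triangular, with diagonal entries $k(k+5)/m$, $0\le k<D$. Its trace is therefore at most $Cm^2$.

Integration by parts and $|q_S'|\le2aq_S$ give
$$\langle\mathcal LP_k,P_k\rangle_S\ge\frac12\int_W\frac{\sigma^3P_k'^2}{q_S}-2a^2.$$
Summing over $k$, we obtain $\sum_k\int_W\sigma^3P_k'^2/q_S\le Cm^2$. It remains to observe that
$$(\psi_k'^2+m\psi_k^2)q_S\le C(\sigma^3P_k'^2+m\sigma^2P_k^2)/q_S.\qquad\square$$

**LEMMA 9.** *On each cell $I$,*
$$\int_I\frac{m^2}{q^2}\sum_{\rm near}(v_i-t)^2p_i\,dt\le Cm^2.$$

*Proof.* Put $\ell=m^{1/4}$ and cut $I$ into $\lceil\ell\rceil$ intervals $I'$ of length at most $\ell$. Components whose means lie within $\ell$ of $I'$ contribute at most $4\ell^2m^2f/q^2\le\ell^2m$ to the integrand on $I'$. Over all of $I$ this amounts to at most $m^2$.

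Let $f_-$ be the sum of $p_i$ over the remaining near components with means to the left of $I'$. Their contribution to the integrand is at most $4T^2\min(f_-,m^2/f_-)$. Lemma 2 gives
$$f_-(t+s)\le Ce^{-c\ell s}f_-(t)\qquad(s\ge0;\ t,t+s\in I').$$
Let $t_*$ be the first point of the closure of $I'$ at which $f_-\le m$, or its right end if there is none. To the right of $t_*$, $f_-\le Cme^{-c\ell(t-t_*)}$. To the left, $f_-\ge cme^{c\ell(t_*-t)}$. The integral of this contribution over $I'$ is therefore at most $Cm^2/\ell$.

The components to the right are treated in the same way. Sum over the intervals $I'$. □

**THEOREM 2.** *If $N\ge C_2\ln n(\ln\ln n)^2$, the estimator defined by (12) and (17), with $\rho=m=\lceil2\ln n\rceil$, satisfies*
$$R\le R_{\rm opt}+C\,\frac{K(\ln n)^2}n$$
*for every population in $\mathfrak P(b)$.*

*Proof.* Fix a cell. By symmetry, it suffices to study the first summand of (17). Write $S=S_1$ and $S'=S_2$. Let $\mathbf E'$ denote expectation given the coins and the observations of the components in $S$.

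*Estimation error.* By Lemma 5, there is a pair of polynomials $P$ of degree less than $D$ such that $g_{S'}$ and $\mathbf E'Y_{S'}$ are within $CT\beta\le C$ of $P$ on $W$. Thus $\|\Pi_S\mathbf E'Y_{S'}-g_{S'}\|_S\le C$.

The coefficients of $\Pi_SY_j$ are $\int\psi_kY_j$. Apply (7) to the near components and the pointwise bound of Lemma 4 to the far ones. Independence and Lemma 8 give
$$\mathbf E'\|\Pi_SY_{S'}-g_{S'}\|_S^2\le C+C\sum_k\int_W(\psi_k'^2+m\psi_k^2)f\le C\kappa m^2.$$
On $I$ we have $1/q\le C\kappa\sigma^2/q_S$. Hence, by Lemma 7,
$$\int_I\mathbf E|\widetilde g-g|^2/q\le Cm^2.\tag{18}$$

*Deletion of one component.* Let $\delta_i$ be the change in $\Pi_SY_{S'}$ when $i$ is deleted. For $i\in S'$, clearly $\|\delta_i\|_S\le\|Y_i\|_S$.

For $i\in S$, we have $\delta_i=\Pi_{S\setminus i}U$, where $U=Y_{S'}-\Pi_SY_{S'}$. Put $k_i=q_S-q_{S\setminus i}$. Since $\langle U,\delta_i\rangle_S=0$,
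$$\|\delta_i\|_S^2\le\|\delta_i\|_{S\setminus i}^2=\langle U,\delta_i\rangle_{S\setminus i}-\langle U,\delta_i\rangle_S=\langle Uk_i/q_{S\setminus i},\delta_i\rangle_S.$$
Thus $\|\delta_i\|_S\le\|Uk_i/q_{S\setminus i}\|_S$. Now $q_S\le Cq_{S\setminus i}$ and $\sum_{i\in S}k_i\le q_S$. It follows that
$$\sum_{i\in S}\|\delta_i\|_S^2\le C\|U\|_S^2\le C\|Y_{S'}-P\|_S^2.$$
The pointwise bounds of Lemma 4 now give $\mathbf E'\sum_{i=1}^n\|\delta_i\|_S^2\le C\kappa V\sqrt m$. Using Lemma 7 again,
$$\int_I\sum_i\mathbf E|\widetilde g^{\,i}-\widetilde g|^2/q\le Cm^2(\ln m)^3.\tag{19}$$

*Summation.* Integrate (14), using Lemma 9, (18), (19) and the Cauchy–Schwarz inequality. We obtain
$$\int_I\mathcal E\le Cm^2+Cm^{7/4}(\ln m)^{3/2}\le Cm^2.$$
At most $CK$ cells have a near component. By (13) and (1), all other cells together contribute at most $C$. □

Averaging over the coins removes the randomization and does not increase the risk.

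**Remark 5.** For the populations $\mathbf N(\mu,I)$ of [1], no condition on $N$ is needed. Choose any $N'$ and independent standard normal variables $\eta_{ij}$, $j\le N'$. The variables $u_i/\sqrt{N'}+\eta_{ij}-\bar\eta_i$ form a normal sample of size $N'$ with the same $u_i$ and $v_i$, and Theorem 2 applies to it.

## The Necessary Sample Size

We now show that the condition on $N$ in Theorem 2 has the right order. We use Le Cam's two-point method with two priors on a known exponential family. In this section the auxiliary notation is new and all constants are absolute.

**LEMMA 10.** *Let $0<\tau\le1$, let $d\ge5$ be an integer, and put $J=\lceil192/\tau\rceil$ and $r=2^{J+1}d$. There is an odd signed measure $\nu$ on $[-\tau/4,\tau/4]$ with total variation $\|\nu\|\le e^{3r}$ and*
$$\int\frac\theta{1+\theta^2}\,\nu(d\theta)\ge e^d.$$
*Its transform $\Phi(s)=\int e^{\theta s}\nu(d\theta)$ satisfies $|\Phi(s)|\le3e^{\tau|s|/2}$ for real $s$, and $|\Phi(s)|\le C$ for complex $|s|\le2$.*

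*Proof.* For even $k$, let $Q_k(x)=\cos(k\arcsin(x/k))$, a rescaled Chebyshev polynomial. It is even, has only real zeros, and equals 1 at zero. For real $x$, its modulus is at most 1 when $|x|\le k$ and at most $(2|x|/k)^k$ otherwise.

For $y\ge0$, we have $Q_k(\mathrm iy)=\cosh(k\operatorname{arsinh}(y/k))$. This is at most $\min(e^y,e^{\sqrt{2ky}})$, and at least $e^{y/2}/2$ when $y\le k$.

Put $\alpha=\tau/32$, $\eta=\tau/4r$, and
$$Q(s)=\prod_{l=1}^JQ_{2^ld}(\alpha s),\qquad\Phi(s)=\tau s\,Q(s)\Big(\frac{\sinh\eta s}{\eta s}\Big)^r.$$
The last factor is the transform of the $r$-fold convolution of the uniform law on $[-\eta,\eta]$. For $j\le r$, the $j$th derivative of this convolution has total variation at most $\eta^{-j}$. Since $sQ(s)$ has degree less than $r$, the function $\Phi$ is the transform of an odd measure $\nu$ with the stated support. The nonzero coefficients of $Q$ alternate in sign, so
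$$\|\nu\|\le\frac\tau\eta Q(\mathrm i/\eta)\le4r\exp\Big(\frac12\sum_l\sqrt{r2^ld}\Big)\le e^{3r}.$$

For real $s$, put $x=\alpha|s|$. Summing over the dyadic degrees $k=2^ld\le x$ gives
$$\ln|Q(s)|\le\sum_kk\ln(2x/k)\le4x.$$
Thus $|\Phi(s)|\le\tau|s|e^{\tau|s|/8+\tau|s|/4}\le3e^{\tau|s|/2}$. For complex $s$, we have $|Q(s)|\le Q(\mathrm i|s|)\le e^{J\alpha|s|}\le e^{7|s|}$, which gives the bound on the disc.

Finally,
$$\int\frac\theta{1+\theta^2}\,\nu(d\theta)=\int_0^\infty e^{-y}\,\frac{\Phi(\mathrm iy)}{\mathrm i}\,dy.$$
The integrand is nonnegative because $r$ is even. For $d/\alpha\le y\le2d/\alpha$, we have $Q(\mathrm iy)\ge2^{-J}e^{3y}$. There $\eta y\le1$, so $(\sin\eta y/\eta y)^r\ge e^{-y/4}$. On this interval, whose length exceeds 1, the integrand is at least $2^{-J}e^{32d/\tau}\ge e^{(32d-134)/\tau}\ge e^d$. □

**THEOREM 3.** *There are absolute constants $b_0,c,C>0$ with the following property. Put*
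$$\Gamma=\ln n\cdot\exp\big(-C\sqrt{N/\ln n}\big).$$
*If $\Gamma\ge C$, then every estimator has $\Delta\ge e^{c\Gamma}/n$ for some population in $\mathfrak P(b_0)$ with $\max_i|v_i|\le\frac12\sqrt{\ln n}$.*

*Proof.* Consider the densities
$$\frac{x^2e^{-x^2/2}}{\sqrt{2\pi}}\cdot\frac{e^{\theta x}}{M(\theta)},\qquad M(\theta)=(1+\theta^2)e^{\theta^2/2},\qquad|\theta|\le1.$$
They satisfy the conditions of $\mathfrak P(b_0)$ for an absolute $b_0$. Their means are $\mu(\theta)=\theta+2\theta/(1+\theta^2)$. The sum $S$ of $N$ observations is sufficient and has density $w(s)e^{\theta s}/M(\theta)^N$, where $w$ is its density at $\theta=0$. By the local limit theorem, $\int_{-1}^1w\ge c/\sqrt N$.

Take $\tau=\min(1,\frac16\sqrt{\ln n/N})$ and $d=\lfloor2^{-J-1}(\ln n)/24\rfloor$, with $J$ as in Lemma 10. Since $J\le193+1152\sqrt{N/\ln n}$, we have $d+1\ge c\Gamma$. The hypothesis therefore lets us assume that $d$ exceeds any given absolute constant. The measure of Lemma 10 has $\|\nu\|\le n^{1/8}$.

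Put $Z_0=M(\tau)^N\le n^{1/24}$ and $\delta^2=Z_0/72n$, so that $\delta\|\nu\|\le1$. Define two priors by
$$\pi_\pm(d\theta)=Z^{-1}M(\theta)^N\big(\nu_0+\delta|\nu|\pm\delta\nu\big)(d\theta),$$
where $\nu_0$ puts mass $1/2$ at each of the points $\pm\tau$. Since $\nu$ is odd, both priors have the same normalizer $Z\in[Z_0,2Z_0]$. On their supports, $|v|\le3\tau\sqrt N\le\frac12\sqrt{\ln n}$.

*The two models are hard to distinguish.* The marginal densities of $S$ are $f_\pm=wD_\pm/Z$, where $D_\pm(s)\ge\cosh\tau s$ and $D_+-D_-=2\delta\Phi$. Hence
$$\int(\sqrt{f_+}-\sqrt{f_-})^2\le\frac{\delta^2}Z\int\frac{w\,\Phi^2}{\cosh\tau s}\le\frac{18\delta^2}Z\le\frac1{4n}.$$
Draw $\theta_1,\dots,\theta_n$ independently from either prior. By sufficiency, the two laws of the observations of any $n-1$ components are at total variation distance at most $1/2$.

*The Bayes rules are far apart.* Let $\varphi_\pm(s)$ be the posterior means of $\mu(\theta)$. Then $|\varphi_\pm|\le2$ and
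$$D_+(\varphi_+-\varphi_-)=2\delta(\Phi'+P-\Phi\varphi_-),\qquad P(s)=\int\frac{2\theta e^{\theta s}}{1+\theta^2}\,\nu(d\theta).$$
We have $P''+P=2\Phi'$, $P'(0)=0$ and $P(0)\ge2e^d$. By Lemma 10 and Cauchy's inequality, $\Phi$ and $\Phi'$ are bounded on $[-1,1]$. Thus $|P(s)-P(0)\cos s|\le C$ there. Also $D_+\le C$ there. For large $d$, it follows that
$$\varphi_+-\varphi_-\ge c\delta e^d\quad\text{on }[-1,1].$$

*The risk bound.* By sufficiency and Remark 1,
$$n\,\mathbf E_\pm\Delta\ge\sum_i\mathbf E_\pm\big(\widehat v_i-\sqrt N\varphi_\pm(S_i)\big)^2,$$
where $S_i$ is the sum for component $i$. Add the two inequalities. In the $i$th term, bound both joint densities from below by the product of two minima, one for component $i$ and one for all the others. The second minimum has integral at least $1/2$. Therefore
$$n(\mathbf E_+\Delta+\mathbf E_-\Delta)\ge\frac{nN}4\int(\varphi_+-\varphi_-)^2\min(f_+,f_-)\ge\frac{cnN\delta^2e^{2d}}Z\int_{-1}^1w\ge ce^{2d}.$$
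For large $d$, some population in the support of one of the priors has $n\Delta\ge e^{d+1}\ge e^{c\Gamma}$. □

**Corollary.** *Fix $b$ larger than an absolute constant. Let $\Delta^*(n,N)$ be the minimax value of $\Delta$ over the populations in $\mathfrak P(b)$ with $K=1$. There are constants $c,C$, depending only on $b$, such that the following hold as $n\to\infty$ with $N=N(n)$.*

1. *If $N\ge C\ln n(\ln\ln n)^2$, then $\Delta^*$ has exact order $(\ln n)^2/n$.*
2. *If $N\le c\ln n(\ln\ln n)^2$, then $\Delta^*\ge e^{c\sqrt{\ln n}}/n$ for all large $n$.*
3. *$\Delta^*=n^{-1+o(1)}$ if and only if $N/\ln n\to\infty$.*

*Proof.* The first statement combines Theorem 2 and Remark 3. In the second, $\Gamma\ge\sqrt{\ln n}$, and Theorem 3 applies.

For the third, if $N/\ln n\to\infty$, use (16) with $m=\lceil2\ln n\rceil$ together with Remark 3. If $N/\ln n$ is bounded along a subsequence, then $\Gamma$ is at least a positive multiple of $\ln n$ along it, and Theorem 3 applies. □

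Thus the extension conjectured in [1] holds for independent components with bounded densities and exponential tails, once the spread of the means is taken into account. Since Theorem 3 uses a single known family, not knowing the $n$ distributions changes the worst-case sample size requirement by at most a constant factor. We have not optimized the constants, and we have not treated discrete, heavy-tailed or dependent components.
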